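\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A short proof of the second-order conditions for calm local minimax points under coupled constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ma and Ye recently gave second-order necessary and sufficient conditions for calm local minimax points of nonsmooth problems in which the inner feasible set moves with the outer variable. We prove their theorem in about a page, starting from the definitions. The proof rests on an elementary criterion: the outer growth condition holds, with a calm radius, once each sequence of outer points admits one profitable reply. No value function is differentiated, and calmness of the constraint mapping is not needed. The same criterion treats smooth inequality and equality systems without second-order sensitivity theory.

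\vskip 10pt
\noindent{\bf Key words.}\quad Minimax problem, Coupled constraints, Calm local minimax point, Second subderivative, Second-order growth
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{P}\tag{Min-Max}
\min_{x\in X}\max_{y\in Y(x)} f(x,y),
\end{equation}
with $f:\R^n\times\R^m\to\R$, $X\subseteq\R^n$ and $Y:\R^n\rightrightarrows\R^m$. Neither smoothness nor convexity is assumed.

Local minimax points were defined by Jin, Netrapalli and Jordan \cite{JNJ} for unconstrained problems, and by Dai and Zhang \cite{DZ} for \eqref{P}. In this notion the maximizer answers a displacement of size $\delta$ within a radius $\tau(\delta)$ that tends to zero. Ma, Yao, Ye and Zhang \cite{MYYZ} called the point calm when $\tau(\delta)\le\kappa\delta$, and obtained second-order conditions for constant $Y$. The extension to coupled constraints is the main theorem of Ma and Ye \cite[Theorem 4.2]{MY}. We know of no proof of it other than theirs.

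That proof goes through localized value functions. It is prepared by a result on calm selections of $Y$, a list of equivalent definitions, and a formula for the derivative of the value function \cite[Propositions 2.2 and 3.1, Lemma 4.1]{MY}. The inner conditions are imported from \cite{MYYZ}. Sufficiency then takes two steps: a lower estimate for a second subderivative involving the value function, and a growth argument. Both steps concern the maximum over a ball of fixed radius. The conclusion requires the radius $\kappa\|x-\bar x\|$, and the passage to that radius is not carried out there.

We let $\kappa$ tend to infinity inside the argument by contradiction. Any reply whose rescaled displacement converges is then eventually admissible. It need not be optimal, and no bound uniform in the direction is required. This has the following consequences.
\begin{itemize}
\item The whole proof consists of Lemma \ref{key} and the two identities \eqref{inner} and \eqref{outer}. The preparatory results and the derivatives of value functions disappear, and growth and calmness are obtained together.
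\item The calmness of $Y$, the normal cone conditions and one finiteness assumption are dropped.
\item For smooth systems, Lemma \ref{key} and linear programming replace the second-order chain rules and value function theorems used in \cite[Section 5]{MY}.
\end{itemize}
One term is written differently in the statement and in the proof of \cite[Theorem 4.2]{MY}. Both versions are dealt with in Section \ref{sec4}.

Several ingredients are borrowed. The splitting of the derivative of $f$ and strong twice epi-differentiability come from \cite{MY}, and our necessity argument is a condensed form of the one in \cite{MYYZ,MY}. Proving quadratic growth by normalizing a violating sequence is classical \cite{BS,RW}; see \cite{BM,CW} for versions close to ours in ordinary minimization. The auxiliary linear programs of Section \ref{sec5} are standard in perturbation analysis \cite{BS}.

Section \ref{sec2} recalls the definitions, and Section \ref{sec3} proves the criterion. Section \ref{sec4} contains the main theorem. Section \ref{sec5}, which the main theorem does not use, treats smooth systems, and Section \ref{sec6} concludes.

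\section{Notations and Preliminaries}\label{sec2}

{\bf Notations:} We fix $\bar z=(\bar x,\bar y)\in X\times Y(\bar x)$ and write $G$ for the graph of $Y$. Directions are written $w=(u,h)\in\R^n\times\R^m$, and likewise $w'=(u',h')$ and $w_k=(u_k,h_k)$. The closed ball with center $s$ and radius $r$ is $\B_r(s)$. The indicator function $\delta_S$ is $0$ on $S$ and $+\infty$ elsewhere. Vectors are identified with linear functions. Maxima are written as suprema, with $\sup\emptyset=-\infty$, because attainment is never needed.

\begin{definition}[tangents and graphical derivatives \cite{RW}]
The tangent cone $T_S(\bar s)$ consists of the limits of sequences $d_k$ with $\bar s+t_kd_k\in S$ for some $t_k\downarrow0$. Put $DY(u):=\{h\mid (u,h)\in T_G(\bar z)\}$. The mapping $Y$ is \emph{semidifferentiable} at $\bar x$ for $\bar y$ if, whenever $h\in DY(u)$, $t_k\downarrow0$ and $u_k\to u$, there are $h_k\to h$ with $\bar z+t_kw_k\in G$ for large $k$.
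\end{definition}

All our estimates concern the quotient
\[
\Delta_t(w):=\frac{f(\bar z+tw)-f(\bar z)}{\frac12t^2}.
\]

\begin{definition}[twice semidifferentiability {\cite[7.21, 13.6, 13.7]{RW}}]
The function $f$ is \emph{twice semidifferentiable} at $\bar z$ if there are real-valued functions $\dd f=\dd f(\bar z)$ and $\dd^2f=\dd^2f(\bar z)$ such that, for every $w$, as $t\downarrow0$ and $w'\to w$,
\begin{align}
\tfrac12t\,\Delta_t(w')&=\dd f(w)+o(1),\label{e1}\\
\Delta_t(w')&=\dd^2f(w)+2\,\dd f(w')/t+o(1).\label{e2}
\end{align}
\end{definition}

Taking $u'=0$ shows that the derivatives of $f(\bar x,\cdot)$ at $\bar y$ are $\dd_yf(h)=\dd f(0,h)$ and $\dd^2_{yy}f(h)=\dd^2f(0,h)$.

\begin{definition}[second subderivatives of indicators \cite{RW,MYYZ,MY}]\label{epi}
For $\bar s\in S$ and a real-valued function $p$, set
\[
\dd^2\delta_S(\bar s;p)(d):=\liminf_{t\downarrow0,\ d'\to d}\big\{\delta_S(\bar s+td')-2p(d')/t\big\}.
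\]
The function $\delta_G$ is \emph{strongly twice epi-differentiable} at $\bar z$ for $\xi\in\R^{n+m}$ if, for every $w=(u,h)$ and all $t_k\downarrow0$, $u_k\to u$, there are $h_k\to h$ with
\[
\delta_G(\bar z+t_kw_k)-2\langle\xi,w_k\rangle/t_k\ \to\ \dd^2\delta_G(\bar z;\xi)(w).
\]
\end{definition}

\section{Concepts of optimality for the minimax problem}\label{sec3}

\begin{definition}[calm local minimax point \cite{MYYZ,MY}]
We call $\bar z$ a \emph{calm local minimax point} of \eqref{P} if there are $\delta_0,\kappa>0$ and radii $0\le\tau(\delta)\le\kappa\delta$ such that
\[
f(\bar x,y)\le f(\bar z)\le\sup\{f(x,y')\mid y'\in Y(x)\cap\B_{\tau(\delta)}(\bar y)\}
\]
whenever $0<\delta\le\delta_0$, $x\in X\cap\B_\delta(\bar x)$ and $y\in Y(\bar x)\cap\B_\delta(\bar y)$.
\end{definition}

Put $V_\kappa(x):=\sup\{f(x,y)\mid y\in Y(x),\ \|y-\bar y\|\le\kappa\|x-\bar x\|\}$ and consider
\begin{align}
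f(\bar x,y)&\le f(\bar z)-\varepsilon\|y-\bar y\|^2&&\text{for all } y\in Y(\bar x)\text{ near }\bar y,\label{gy}\\
V_\kappa(x)&\ge f(\bar z)+\mu\|x-\bar x\|^2&&\text{for all } x\in X\text{ near }\bar x.\label{gx}
\end{align}
The point $\bar z$ is a calm local minimax point exactly when these hold with $\varepsilon=\mu=0$ and some $\kappa>0$. To see this, take $\delta=\|x-\bar x\|$ in one direction and $\tau(\delta)=\kappa\delta$ in the other. The \emph{second-order growth condition} asks for \eqref{gy} and \eqref{gx} with some $\varepsilon,\mu,\kappa>0$.

\begin{definition}[moves and replies]
A \emph{move} in direction $u$ is a pair of sequences $t_k\downarrow0$, $u_k\to u$ with $\bar x+t_ku_k\in X$. A \emph{reply} to it, with limit $h$, is a sequence $h_k\to h$, defined along a subsequence of the indices, with $\bar z+t_kw_k\in G$. Its \emph{payoffs} are $\Delta_k:=\Delta_{t_k}(w_k)$.
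\end{definition}

The directions of moves form $T_X(\bar x)$, and the limit of a reply lies in $DY(u)$.

\begin{lemma}[sequential criterion]\label{key}\mbox{}
\begin{itemize}
\item[(i)] If \eqref{gx} holds with $\mu\ge0$, then every move in a direction $u$ has a reply with $\liminf\Delta_k\ge2\mu\|u\|^2$.
\item[(ii)] If every move in a unit direction has a reply with $\liminf\Delta_k>0$, then \eqref{gx} holds for some $\mu,\kappa>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For large $k$, \eqref{gx} at $\bar x+t_ku_k$ provides $h_k$ with $\bar z+t_kw_k\in G$, $\|h_k\|\le\kappa\|u_k\|$ and $\Delta_k\ge2\mu\|u_k\|^2-1/k$. Take a convergent subsequence.

(ii) Suppose not. For each $k$, \eqref{gx} then fails with $\kappa=k$ and $\mu=1/k$. So there is $x_k\in X$ with
\[
t_k:=\|x_k-\bar x\|\le1/k,\qquad V_k(x_k)<f(\bar z)+t_k^2/k.
\]
Here $t_k>0$, because $V_k(\bar x)=f(\bar z)$. The unit vectors $u_k:=(x_k-\bar x)/t_k$ converge along a subsequence, which gives a move. Any reply to it is bounded, so $\|h_k\|\le k$ for large $k$. For these $k$ we have $f(\bar z+t_kw_k)\le V_k(x_k)$, and hence $\Delta_k<2/k$. This contradicts the hypothesis.
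\end{proof}

\section{Optimality conditions for the minimax problem}\label{sec4}

Let $f$ be twice semidifferentiable at $\bar z$, and put $\sigma(u):=\sup_{h\in DY(u)}\dd f(u,h)$. The first-order conditions are
\begin{equation}\label{first}
\sigma(u)\ge0\quad\forall u\in T_X(\bar x),\qquad\quad \dd_yf(h)\le0\quad\forall h\in T_{Y(\bar x)}(\bar y).
\end{equation}
The sets of critical directions are
\begin{align*}
C_{\min}&:=\{u\in T_X(\bar x)\mid\sigma(u)\le0\},\\
C_{\max}&:=\{h\in T_{Y(\bar x)}(\bar y)\mid\dd_yf(h)\ge0\},\\
C(u)&:=\{h\in DY(u)\mid\dd f(u,h)=0\}.
\end{align*}
Under \eqref{first}, the inequalities in $C_{\min}$ and $C_{\max}$ are equalities. A \emph{splitting for $u$} is a pair $(v,\xi)\in\R^n\times\R^{n+m}$ such that $\dd f=(v,0)+\xi$ and $\dd^2\delta_X(\bar x;-v)(u)$ is finite. The inner and outer second-order expressions are
\begin{align*}
\Psi(h)&:=\dd^2_{yy}f(h)-\dd^2\delta_{Y(\bar x)}(\bar y;\dd_yf)(h),\\
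\Theta_{v,\xi}(u,h)&:=\dd^2f(u,h)+\dd^2\delta_X(\bar x;-v)(u)-\dd^2\delta_G(\bar z;\xi)(u,h).
\end{align*}
In each of them, only the last term can be infinite.

\begin{theorem}[second-order optimality conditions; cf.\ {\cite[Theorem 4.2]{MY}}]\label{main}
Let $f$ be twice semidifferentiable at $\bar z$.
\begin{itemize}
\item[(a)] If $\bar z$ is a calm local minimax point, then \eqref{first} holds and $\Psi\le0$ on $C_{\max}$. Moreover, for every $u\in C_{\min}$ and every splitting $(v,\xi)$ for $u$, there is $h\in C(u)$ with $\Theta_{v,\xi}(u,h)\ge0$.
\item[(b)] Let $Y$ be semidifferentiable at $\bar x$ for $\bar y$, let \eqref{first} hold, and let $\Psi<0$ on $C_{\max}\setminus\{0\}$. Suppose that every $u\in C_{\min}\setminus\{0\}$ has a splitting $(v,\xi)$ such that $\delta_G$ is strongly twice epi-differentiable at $\bar z$ for $\xi$ and
\[
\sup_{h\in C(u)}\Theta_{v,\xi}(u,h)>0.
\]
Then the second-order growth condition holds. In particular, $\bar z$ is a calm local minimax point.
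\end{itemize}
\end{theorem}

\begin{proof}
We use \eqref{e2} in two ways. First, for $h\in T_{Y(\bar x)}(\bar y)$,
\begin{equation}\label{inner}
\Psi(h)=\limsup_{\substack{t\downarrow0,\ h'\to h\\ \bar y+th'\in Y(\bar x)}}\Delta_t(0,h').
\end{equation}
Second, for a move in direction $u$, a reply with limit $h$, and a splitting $(v,\xi)$ for $u$,
\begin{equation}\label{outer}
\Delta_k=\dd^2f(u,h)+a_k-b_k+o(1),\qquad a_k:=\frac{2\langle v,u_k\rangle}{t_k},\quad b_k:=-\frac{2\langle\xi,w_k\rangle}{t_k}.
\end{equation}
By Definition \ref{epi},
\[
\liminf a_k\ge A:=\dd^2\delta_X(\bar x;-v)(u),\qquad \liminf b_k\ge B:=\dd^2\delta_G(\bar z;\xi)(u,h).
\]
For (a) we choose the move so that $a_k\to A$. For (b) we choose the reply so that $b_k\to B$.

\medskip
(a) By \eqref{gy}, the quotients in \eqref{inner} are eventually nonpositive. So $\Psi(h)\le0$, and $\dd_yf(h)\le0$ by \eqref{e1}.

Let $u\in T_X(\bar x)$. By Lemma \ref{key}(i), any move in direction $u$ has a reply with $\liminf\Delta_k\ge0$. Its limit $h\in DY(u)$ satisfies $\dd f(u,h)\ge0$ by \eqref{e1}. Hence $\sigma(u)\ge0$, and $h\in C(u)$ if $u\in C_{\min}$. Given a splitting, apply this to a move that realizes the finite lower limit $A$. Then \eqref{outer} gives
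\[
0\le\limsup\Delta_k\le\dd^2f(u,h)+A-B=\Theta_{v,\xi}(u,h).
\]

(b) Suppose that \eqref{gy} fails for every $\varepsilon=1/k$. Then there are $t_k\downarrow0$ and unit vectors $h_k$ with $\bar y+t_kh_k\in Y(\bar x)$ and $\Delta_{t_k}(0,h_k)>-2/k$. A cluster point $h$ of $(h_k)$ lies in $C_{\max}\setminus\{0\}$ by \eqref{e1}, and $\Psi(h)\ge0$ by \eqref{inner}. This contradicts the hypothesis.

To obtain \eqref{gx} we verify the condition of Lemma \ref{key}(ii). Take a move in a unit direction $u$.

If $\sigma(u)>0$, pick $h\in DY(u)$ with $\dd f(u,h)>0$. Semidifferentiability of $Y$ gives a reply with limit $h$, and $\Delta_k\to+\infty$ by \eqref{e1}.

Otherwise $u\in C_{\min}\setminus\{0\}$. Take the assumed splitting and $h$ with $\Theta_{v,\xi}(u,h)>0$. Then $B<+\infty$, so the sequence $h_k\to h$ from Definition \ref{epi} satisfies $\bar z+t_kw_k\in G$ for large $k$. It is therefore a reply with $b_k\to B$, and \eqref{outer} gives
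\[
\liminf\Delta_k\ge\dd^2f(u,h)+A-B=\Theta_{v,\xi}(u,h)>0.\qedhere
\]
\end{proof}

If $\varepsilon$ and $\mu$ are kept in the proof of (a), it yields $\Psi(h)\le-2\varepsilon\|h\|^2$ and $\Theta_{v,\xi}(u,h)\ge2\mu\|u\|^2$. So the strict inequalities in (b) are also necessary for second-order growth.

\paragraph{Comparison with the statement in \cite{MY}.}
Ma and Ye assume in both parts that $Y$ is semidifferentiable and calm. For the outer second-order conditions they also require, for every $u\in C_{\min}$, that
\begin{itemize}
\item $-v$ is normal to $X$ at $\bar x$ and orthogonal to $u$, and $\xi$ is normal to $G$ at $\bar z$;
\item $\dd^2\delta_G(\bar z;\dd f)(u,h)$ is finite for all $h\in C(u)$.
\end{itemize}
They write $\sigma$ as a maximum, which their calmness assumption justifies by making $DY(u)$ compact.

The only other difference is that their statement displays $\dd^2\delta_G(\bar z;\dd f)$ in the last term of $\Theta_{v,\xi}$. Their proof of (a) arrives at $\dd^2\delta_G(\bar z;\xi)$, as ours does, and their proof of (b) identifies the two terms. These agree when $v=0$. We now check that Theorem \ref{main} also accounts for the displayed version.

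Semidifferentiability gives $DY(0)=T_{Y(\bar x)}(\bar y)$, so \eqref{first} gives $0\in C_{\min}$ and $0\in C(0)$. Their hypotheses therefore make $\dd f$ linear and $\dd^2\delta_G(\bar z;\dd f)(0)$ finite. Thus $\dd f(w')/t$ is bounded above for small $t$ and $w'$ with $\bar z+tw'\in G$. Fixing a small value of $\|w'\|$, we obtain $c>0$ with
\begin{equation}\label{prox}
\dd f(z-\bar z)\le c\|z-\bar z\|^2\qquad\text{for all } z\in G\text{ near }\bar z.
\end{equation}

\emph{In (b), the displayed hypotheses force $v=0$.} Apply Definition \ref{epi} with $w=0$ and $u_k=\sqrt{t_k}\,v$. Since $\dd^2\delta_G(\bar z;\xi)(0)\le0$, we get $w_k\to0$ with $\bar z+t_kw_k\in G$ and $\langle\xi,w_k\rangle\ge-t_k$ for large $k$. By \eqref{prox},
\[
\sqrt{t_k}\,\|v\|^2-t_k\le\dd f(w_k)\le c\,t_k\|w_k\|^2,
\]
so $v=0$. The displayed (b) is thus a special case of Theorem \ref{main}(b).

\emph{In (a), the choice $v=0$ is always admissible.} By \eqref{prox}, $\dd f$ is normal to $G$, so the splitting $(0,\dd f)$ meets all their requirements. Theorem \ref{main}(a) gives the displayed inequality for this splitting, and hence for every splitting with $\dd^2\delta_X(\bar x;-v)(u)\ge0$. For the remaining splittings the displayed inequality can fail, so $\xi$ is needed in the last term.

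\begin{example}
Let $f(x,y)=y$, $g(x)=x_2+x_1^2$, $X=\{x\in\R^2\mid g(x)\ge0\}$ and $Y(x)=\{\min(0,g(x))\}$. Since $Y(x)=\{0\}$ on $X$, the origin is a calm local minimax point. The mapping $Y$ is locally Lipschitz and semidifferentiable. For each $u\in C_{\min}=\{u\mid u_2\ge0\}$ we have $C(u)=\{0\}$ and $\dd^2\delta_G(0;\dd f)(u,0)=0$. For $u=(1,0)$, the pair $v=(0,1)$, $\xi=(0,-1,1)$ meets the requirements above, and
\[
\dd^2\delta_X(0;-v)(u)=\dd^2\delta_G(0;\xi)(u,0)=-2.
\]
Hence $\Theta_{v,\xi}(u,0)=0$, whereas the expression with $\dd f$ in place of $\xi$ equals $-2$.
\end{example}

\section{Inequality and equality systems}\label{sec5}

Lemma \ref{key} also gives the multiplier conditions directly. Let
\[
X=\{x\mid\phi(x)\in K\},\qquad Y(x)=\{y\mid\varphi(x,y)\in D\},
\]
where $f,\phi,\varphi$ are $C^2$, and $K\subseteq\R^p$ and $D\subseteq\R^q$ are products of copies of $\R_-$ and $\{0\}$. After deleting inactive inequalities we have $\phi(\bar x)=0$ and $\varphi(\bar z)=0$. All derivatives are taken at $\bar x$ or $\bar z$.

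We assume metric subregularity (MSCQ) for $X$, that is, $\dist(x,X)\le\rho\dist(\phi(x),K)$ near $\bar x$ for some $\rho$. For $Y(\bar x)$ we assume the Mangasarian--Fromovitz condition (MFCQ), that is, $\nabla_y\varphi\,\R^m-D=\R^q$. Besides linear programming duality, we use two classical facts.
\begin{itemize}
\item[(F1)] Under MFCQ there is $\rho'$ with $\dist(y,Y(x))\le\rho'\dist(\varphi(x,y),D)$ for all $(x,y)$ near $\bar z$ \cite{Rob}.
\item[(F2)] The solution set of a linear program is Lipschitz in the Hausdorff distance as a function of the right-hand side, wherever it is nonempty \cite{MS}.
\end{itemize}
The two error bounds give $T_X(\bar x)=\{u\mid\nabla\phi\,u\in K\}$, $DY(u)=\{h\mid\nabla\varphi\,(u,h)\in D\}$ and $T_{Y(\bar x)}(\bar y)=DY(0)$.

Put $L_\beta:=f-\langle\beta,\varphi\rangle$, $L_{\alpha,\beta}:=L_\beta+\langle\alpha,\phi\rangle$ and $v_\beta:=\nabla_xL_\beta$. With $K^\circ$ and $D^\circ$ the polar cones, the multiplier sets are
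\begin{gather*}
\Lambda_{\max}:=\{\beta\in D^\circ\mid\nabla_yL_\beta=0\},\qquad
\Lambda^2(u):=\argmin_{\beta\in\Lambda_{\max}}\langle v_\beta,u\rangle,\\
\Lambda:=\{(\alpha,\beta)\in K^\circ\times D^\circ\mid\nabla L_{\alpha,\beta}=0\}.
\end{gather*}
For $r\in\R^q$ consider the linear program
\[
P(r):\qquad\max_h\ \langle\nabla_yf,h\rangle\quad\text{subject to}\quad\nabla_y\varphi\,h+r\in D.
\]
Its dual minimizes $-\langle\beta,r\rangle$ over $\Lambda_{\max}$. By MFCQ, $P(r)$ is always feasible and $\Lambda_{\max}$ is bounded. Under \eqref{first}, $P(0)$ has value $0$, so $\Lambda_{\max}$ is a nonempty polytope. Every $P(r)$ is then solvable, and $r=\nabla_x\varphi\,u$ shows that $\sigma(u)$ is attained and equals $\min_{\beta\in\Lambda_{\max}}\langle v_\beta,u\rangle$.

\begin{lemma}[payoffs for smooth systems]\label{lp}
Let \eqref{first} hold, and fix a move in direction $u$. Every reply with limit $h$ and every $\beta\in\Lambda_{\max}$ satisfy
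\begin{equation}\label{pay}
\Delta_k\le2\langle v_\beta,u_k\rangle/t_k+\nabla^2L_\beta(w,w)+o(1).
\end{equation}
If $h\in DY(u)$ attains $\sigma(u)$, then equality holds for some reply with limit $h$ and some $\beta\in\Lambda^2(u)$.
\end{lemma}

\begin{proof}
We have $f\le L_\beta$ on $G$, with equality at $\bar z$. Taylor's formula for $L_\beta$ gives \eqref{pay}.

Now let $h$ attain $\sigma(u)$, so that it solves $P(r)$ with $r=\nabla_x\varphi\,u$. Put
\[
r_k:=\nabla_x\varphi\,u_k+\tfrac12t_k\nabla^2\varphi(w,w)\to r.
\]
By (F2) there are solutions $h_k\to h$ of $P(r_k)$. Along a subsequence, one vertex $\beta$ of $\Lambda_{\max}$ solves all their duals, and passing to the limit gives $\beta\in\Lambda^2(u)$. The vectors $d_k:=\nabla_y\varphi\,h_k+r_k\in D$ satisfy $\langle\beta,d_k\rangle=0$ and
\[
\varphi(\bar z+t_kw_k)=t_kd_k+o(t_k^2).
\]
By (F1), a change of size $o(t_k)$ turns $h_k$ into a reply, and this change preserves the expansion. At the resulting points $f=L_\beta+o(t_k^2)$, which gives equality in \eqref{pay}.
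\end{proof}

\begin{theorem}[multiplier form]\label{smooth}
Assume MSCQ and MFCQ as above.
\begin{itemize}
\item[(a)] Let $\bar z$ be a calm local minimax point. For every $h\in C_{\max}$ there is $\beta\in\Lambda_{\max}$ with $\nabla^2_{yy}L_\beta(h,h)\le0$. For every $u\in C_{\min}$ and $\beta\in\Lambda^2(u)$ there are $h\in C(u)$ and $\alpha$ with $(\alpha,\beta)\in\Lambda$ and $\nabla^2L_{\alpha,\beta}(w,w)\ge0$.
\item[(b)] Let \eqref{first} hold. Suppose that for every $h\in C_{\max}\setminus\{0\}$ there is $\beta\in\Lambda_{\max}$ with $\nabla^2_{yy}L_\beta(h,h)<0$. Suppose also that for every $u\in C_{\min}\setminus\{0\}$ there is $h\in C(u)$ such that each $\beta\in\Lambda^2(u)$ extends to a pair $(\alpha,\beta)\in\Lambda$ with $\nabla^2L_{\alpha,\beta}(w,w)>0$. Then $\bar z$ is a calm local minimax point with second-order growth.
\end{itemize}
\end{theorem}

\begin{proof}
Condition \eqref{first} holds in both parts. Lemma \ref{lp} with $u_k=0$, together with \eqref{inner}, gives $\Psi(h)=\min_{\beta\in\Lambda_{\max}}\nabla^2_{yy}L_\beta(h,h)$ on $C_{\max}$. The inner assertions therefore follow as in Theorem \ref{main}.

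(a) We have $\langle v_\beta,\cdot\rangle\ge\sigma\ge0$ on $T_X(\bar x)$, and $\langle v_\beta,u\rangle=0$. The linear programs
\[
\min_s\{\langle v_\beta,s\rangle\mid\nabla\phi\,s+\nabla^2\phi(u,u)\in K\},\qquad
\max_\alpha\{\langle\alpha,\nabla^2\phi(u,u)\rangle\mid(\alpha,\beta)\in\Lambda\}
\]
are dual to each other. The second is feasible by Farkas' lemma. The first is feasible because expanding $\phi$ along a move in direction $u$ puts $\nabla^2\phi(u,u)$ in the closure of $K-\nabla\phi\,\R^n$, and this cone is polyhedral. Let $s$ and $\alpha$ be optimal.

Since $\phi(\bar x+tu+\frac12t^2s)\in K+o(t^2)$, MSCQ gives a move with $u_k=u+\frac12t_ks+o(t_k)$. Along it,
\[
2\langle v_\beta,u_k\rangle/t_k\to\langle v_\beta,s\rangle=\langle\alpha,\nabla^2\phi(u,u)\rangle.
\]
As in Theorem \ref{main}(a), this move has a reply with $\liminf\Delta_k\ge0$ and limit $h\in C(u)$. Now \eqref{pay} gives the claim.

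(b) Take a move in a unit direction $u$. If $\sigma(u)>0$, then Lemma \ref{lp} and \eqref{e1} give a reply with $\Delta_k\to+\infty$. Otherwise take $h$ from the hypothesis, then the reply and $\beta$ from Lemma \ref{lp}, and then $\alpha$ from the hypothesis. We have
\[
0\ge\langle\alpha,\phi(\bar x+t_ku_k)\rangle=-t_k\langle v_\beta,u_k\rangle+\tfrac12t_k^2\langle\alpha,\nabla^2\phi(u,u)\rangle+o(t_k^2).
\]
Equality in \eqref{pay} thus yields $\liminf\Delta_k\ge\nabla^2L_{\alpha,\beta}(w,w)>0$, and Lemma \ref{key}(ii) applies.
\end{proof}

Part (a) contains the necessary condition announced in \cite[(1.2)]{MY}. Theorem \ref{smooth} departs from the wording of \cite[Theorem 5.2]{MY} in two places, and both changes are needed.

First, (b) states \eqref{first} and the inner condition explicitly. The hypotheses there concern only nonzero $u\in T_X(\bar x)$ with $\sigma(u)=0$, and they imply our inner condition whenever such a $u$ exists. They are vacuous for $f=x-y^2$ without constraints, and for $f=y^2$ with $X=\{0\}$ and $Y\equiv\R$. In neither case is the origin a local minimax point.

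Second, (a) lets $h$ depend on $\beta$, whereas one $h$ for all $\beta\in\Lambda^2(u)$ is asserted there. Such an $h$ need not exist.

\begin{example}
Let $f=y_1-x_1^2$ and
\begin{align*}
X&=\{x\in\R^3\mid x_2\ge0,\ x_3\ge0,\ x_2+x_3\ge2x_1^2\},\\
Y(x)&=\{y\in\R^2\mid y_1\le x_2+x_1y_2,\ y_1\le x_3-x_1y_2\}.
\end{align*}
Both systems satisfy MFCQ at the origin, and $f(0,\cdot)\le0$ on $Y(0)$. For $x\in X$ choose $\theta\in[-1,1]$ with $x_2\ge(1-\theta)x_1^2$ and $x_3\ge(1+\theta)x_1^2$. Then $y=(x_1^2,\theta x_1)$ lies in $Y(x)$ and $f(x,y)=0$. So the origin is a calm local minimax point.

The direction $u=(1,0,0)$ is critical, and $\Lambda^2(u)$ contains $(1,0)$ and $(0,1)$. For either of these, the multiplier of the third constraint of $X$ must vanish. The corresponding values of $\nabla^2L_{\alpha,\beta}(w,w)$ are $-2+2h_2$ and $-2-2h_2$, which cannot both be nonnegative.
\end{example}

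\section{Concluding Remarks}\label{sec6}

Second-order growth at a calm local minimax point can be tested one sequence at a time, and the calmness constant comes out of the test. Regularity of the inner constraints serves only to produce replies. Semidifferentiability and strong twice epi-differentiability produce them in the nonsmooth case, and a linear program produces them in the smooth case.

\end{document}
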